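# When Is Spurious Correlation Removal Always Learnable? Three Environments Are Easy and Four Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable invariant subspace need not be efficiently recoverable. We determine the number of environments at which this starts to happen in the linear-Gaussian model. Call an instance $\gamma$-regular if the discrepancy between environments on a candidate subspace is at least $\gamma$ times its distance from the invariant subspace. With three environments, every such instance is learnable with time and samples polynomial in $d$ and $1/\gamma$, at squared error $O(k(d-k)/(n\gamma^2))$. Efficient learning extends to any number of environments whose covariance matrices lie in an affine plane. With four environments, there are regular instances that exhaustive search learns from polynomially many samples, yet no polynomial-time estimator improves on a random subspace by a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This assumption is also necessary. The algorithm avoids the unstable Kronecker canonical form by taking a square root of a determinant on the Riemann sphere. Its analysis shows that identifiability forces the region where this square root is numerically visible to be connected up to conjugation.

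## 1. Introduction

Invariant learning compares environments in order to discard features whose relation to the label is unstable (Arjovsky et al., 2019). Efficient methods are known when spurious features have special structure (Chen et al., 2022; Wang et al., 2023). Zhou et al. (2026) ask whether identifiability alone is enough. They give a negative answer under a black-box sparse-recovery hypothesis. Their hard family inherits its difficulty from a supervised problem and is separate from the Gaussian model of their statistical theory. For that model they analyze an inefficient estimator and list sufficient conditions for tractability.

We answer their question for regular Gaussian instances. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, **all such instances are efficiently learnable if and only if there are at most three environments** (Corollary 5.3). The underlying parameter is the dimension of the span of the covariance differences. Dimension two is tractable, and dimension three is not.

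The positive direction is the difficult one. Two covariance differences form a matrix pencil, and exact pencils have a classical canonical form. However, an error $\varepsilon$ can move the eigenvalues of a Jordan block of size $d$ by $\varepsilon^{1/d}$. Removing one eigenvector at a time can also amplify the error at each step. Polynomially many samples give only inverse-polynomial accuracy, so the canonical form does not supply a learner.

We make three contributions. First, we give a recovery algorithm for pencils that tolerates inverse-polynomial noise, with no assumption of genericity, eigenvalue separation, sparsity, or independence between invariant and spurious features. Second, we use it to match the error bound of exhaustive search after a polynomial number of samples. Third, we construct hard instances in the same regular Gaussian class with four environments, under the weakest possible complexity assumption.

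## 2. Problem Formulation

Write $P_W$ for the orthogonal projector onto $W$, $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Definition 2.1 (Gaussian SC Instance).** In each environment $e\in\{1,\dots,m\}$, the pair $(X,Y)\in\mathbb R^d\times\mathbb R$ is Gaussian, with mean of norm at most $1$ and covariance of norm at most $2$. For an unknown subspace $V$ of known dimension $1\le k<d$, the law of $(P_VX,Y)$ does not depend on $e$.

Up to normalization, this is the Gaussian model of Zhou et al. (2026).

**Definition 2.2 (Contrasts, Gap and Shift Rank).** Let
$$A_e=\mathrm{Cov}_e(X)-\mathrm{Cov}_1(X),\qquad L_e=\big[\,\mathbb E_eX-\mathbb E_1X,\ \ \mathrm{Cov}_e(X,Y)-\mathrm{Cov}_1(X,Y)\,\big],$$
$$\mathrm{gap}(W)=\max_e\max\{\|P_WA_eP_W\|,\ \|P_WL_e\|\}.$$
The *shift rank* is $\dim\mathrm{span}\{A_e\}\le m-1$.

The gap vanishes exactly when $(P_WX,Y)$ has the same law in all environments.

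**Assumption 2.3 ($\gamma$-Regularity).** For a known $\gamma\in(0,1]$, every $k$-dimensional $W$ satisfies $\mathrm{gap}(W)\ge\gamma\|P_W-P_V\|$.

**Remark 2.4 (Relation to quadratic curvature).** Zhou et al. assume that a KL gap between the conditional laws of $Y$ grows quadratically near $V$ and is bounded below elsewhere. For well-conditioned covariances, that KL gap is $O(\mathrm{gap}(W)^2)$, so their condition implies ours. Ours is weaker because it also uses the invariance of the marginal law of $P_VX$, which their model assumes.

**Goal and metrics.** The learner receives $n$ independent samples per environment. Its loss is $\mathrm{dist}(\hat V,V)=\|P_{\hat V}-P_V\|_F$. A class is *efficiently learnable* if loss $\alpha$ can be reached with probability $2/3$ using time and samples polynomial in $d,m,1/\gamma,1/\alpha$. The letter $C$ denotes absolute constants.

## 3. The Computational–Statistical Gap

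**Hypothesis 3.1.** $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

### 3.1 Embedding a Circuit into Four Environments

**Construction 3.2 (Hard SC Family).** Take a NAND circuit with $N$ wires, exactly one satisfying input, and a designated wire $*$. Encode wire values by $x\in\{\pm1\}^N$, with $+1$ for true. List the following affine functions:

- every coordinate $x_j$, twice;
- $x_a+x_b+2x_c-1$ for each gate $c=\mathrm{NAND}(a,b)$;
- $2x_{\rm out}-1$;
- $N^2$ further copies of $x_*$, called *bulk* entries.

Repeat each entry three times consecutively, obtaining $\ell_i(x)=c_i+a_i^\top x$ for $1\le i\le K$. The accepting computation is the only $x$ for which every $s_i=\ell_i(x)$ lies in $\{\pm1\}$.

Use coordinates $u_0,\dots,u_K$, $v_1,\dots,v_K$ and $t\in\mathbb R^N$, together with $N-1$ padding coordinates. Let $\mu=K^{-C}$ for a large $C$, put $g_i=u_0v_i-u_i(c_iu_0+a_i^\top t)$, and define
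$$Q_1=\sum_{i\ge1}(u_i^2-v_i^2)+Nu_0^2-\|t\|^2,$$
$$Q_2=\sum_{i\ge1}i\,(u_i^2-v_i^2)+\mu\sum_{j\equiv2\ (\mathrm{mod}\ 3)}g_j,\qquad Q_3=\sum_{i\ge1}i^2(u_i^2-v_i^2)+\sum_{i\ge1}g_i.$$

The four environments are centered. Their feature covariances are $I$ and the three matrices $I+Q_j/(2\max_l\|Q_l\|)$. In all four, $\mathrm{Var}(Y)=1$ and $\mathrm{Cov}(X,Y)=e_{u_i}/4$ for one fixed bulk index $i$.

All three forms vanish on
$$V=\{v_i=s_iu_i\text{ for all }i,\quad t=u_0x\},$$
which has dimension $k=K+N=d/2$. The joint covariances have spectrum in $[1/4,7/4]$. Sampling requires only the circuit.

**Lemma 3.3 (Valid Regular Instance).** Construction 3.2 is $d^{-C}$-regular.

### 3.2 Statistical Learnability vs. Computational Hardness

When $d=2k$, a uniformly random subspace has $\mathbb E\,\mathrm{dist}^2=k$.

**Theorem 3.4 (Computational Hardness).** Assume Hypothesis 3.1 and fix $c>0$. No randomized polynomial-time estimator, given any polynomial number of samples, achieves either of the following on all instances of Construction 3.2:

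(a) $\mathbb E\,\mathrm{dist}(\hat V,V)^2\le(1-c)k$;

(b) with probability $2/3$, error less than $1/8$ in the regression vector of $Y$ on $P_VX$.

If injective one-way functions exist, both tasks are also hard on average over a polynomial-time samplable distribution of these instances.

The proofs are in Appendix B.

## 4. Statistical Foundations

With probability $0.99$, all empirical contrasts are within
$$\varepsilon_n=C\sqrt{(d+\log m)/n}$$
of their population values, provided $n\ge d+\log m$ (Vershynin, 2018, Chapter 4).

**Proposition 4.1 (Exhaustive Search).** On this event, a minimizer of the empirical gap satisfies $\|P_{\hat V}-P_V\|\le2\varepsilon_n/\gamma$.

*Proof.* The empirical and population gaps differ uniformly by at most $\varepsilon_n$. Hence $\mathrm{gap}(\hat V)\le2\varepsilon_n$. ∎

Since $\mathrm{dist}^2\le2\min(k,d-k)\|P_{\hat V}-P_V\|^2$, the squared loss is $O(k(d-k)/(n\gamma^2))$ for bounded $m$. In particular, polynomially many samples suffice for Construction 3.2.

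We next describe what regularity implies for two contrasts. A *pencil* is $A(z)=z_0A^{(0)}+z_1A^{(1)}$, with real symmetric coefficients and $z\in\mathbb C^2$. A subspace is *isotropic* if both coefficients vanish on it as quadratic forms. Gap and regularity are defined as before, without the terms $L_e$. In orthonormal bases of an isotropic $V$ and of $V^\perp$,
$$A(z)=\begin{pmatrix}0&B(z)\\B(z)^\top&N(z)\end{pmatrix}.\tag{1}$$
Transposes never include complex conjugation.

**Lemma 4.2 (Nondegeneracy).** Suppose a pencil has coefficients of norm at most $1$ and is $\gamma$-regular. Then $k\ge d-k$, and all complex unit vectors $z,y$ satisfy
$$\|B(z)y\|+|y^\top N(z)y|\ge(\gamma/2)^C.\tag{2}$$

## 5. Tractability

**Theorem 5.1 (Shift Rank Two Is Always Learnable).** There is a randomized algorithm, running in time polynomial in $d,m,n$, with the following guarantee. On every $\gamma$-regular instance of shift rank at most two, if $n\ge(2dm/\gamma)^C$, then with probability at least $0.9$,
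$$\|P_{\hat V}-P_V\|\le C\varepsilon_n/\gamma.$$

The main step is the following result, in which the noise may be adversarial.

**Theorem 5.2 (Stable Recovery from a Pencil).** Let a pencil have coefficients of norm at most $1$ and be $\gamma$-regular at $V$. Let $\alpha\in(0,1)$, and suppose its coefficients are given with error $\varepsilon\le(\alpha\gamma/2d)^C$. In time polynomial in $d,1/\gamma,1/\alpha$, one can find $\hat V$ with $\|P_{\hat V}-P_V\|\le\alpha$, with probability $0.98$.

The algorithm has three steps.

1. **Balance.** Append random spurious coordinates until $d=2k$. Then $\det A(z)=(-1)^kq(z)^2$, where $q=\det B$ is unknown.
2. **Take a square root.** Estimate $q$ on a net by propagating its sign between nearby points. Propagation stops where the data fall below the noise level, and this can happen on large regions. We prove that these regions cannot obstruct it. If they did, reversing the sign on one side would produce a second nearly isotropic subspace, contrary to regularity.
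3. **Solve convex programs.** A vector $b$ lies in $V^\perp$ exactly when $q(z)A(z)^{-1}b$ is a polynomial. This test becomes stable once we also require $b$ to be nearly in the range of every $A(z)$.

The proofs are in Appendix A.

**Corollary 5.3 (Dichotomy).** Regular Gaussian SC instances with $m\le3$ environments are efficiently learnable. For each $m\ge4$, they are efficiently learnable if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* The first claim follows from Theorem 5.1. For $m\ge4$, duplicate environments in Construction 3.2. Since $\mathrm{dist}^2\le2k$, an efficient learner would have risk at most $\alpha^2+2k/3$, which Theorem 3.4 excludes under Hypothesis 3.1. Conversely, finding a rational subspace of polynomial bit length with empirical gap at most $2\varepsilon_n$ is an NP search problem. Any solution is within $3\varepsilon_n/\gamma$ of $V$ in operator norm. ∎

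**Related Work.** Gu et al. (2025) prove that finding a prediction-invariant *set of coordinates* is NP-hard with two environments, even under uniqueness. Our result places the boundary elsewhere when subspaces may rotate. Invariant subspaces of the present kind also appear in stationary subspace analysis (von Bünau et al., 2009), whose generic identifiability is studied by Larsen and Király (2014). Bei et al. (2019) prove NP-hardness for isotropic subspaces of arbitrarily many alternating forms.

That pairs of forms are classifiable while triples are wild is classical; see Thompson (1991) for pairs. Recovering a half-dimensional isotropic subspace from a square characteristic polynomial is an idea of Kipnis and Shamir (1998), in exact arithmetic over finite fields. Edelman and Ma (2000) analyze failures of staircase algorithms for canonical forms. Franks et al. (2022) prove stability of the related smallest shrunk subspace under exponentially small errors. Our corrections of smooth functions to polynomials use the $\bar\partial$ method of Hörmander (1967), and Lemma A.4 is a quantitative relative of the versal deformations of Arnold (1971).

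## 6. Conclusion

For regular Gaussian instances, the computational barrier to spurious correlation removal begins at four environments, or at three independent covariance contrasts. Below this threshold, regularity alone guarantees an efficient learner.

**Limitations.** The polynomial exponents are large, and we make no claim of practical efficiency. The algorithm does not cover instances whose gap vanishes to second order at $V$. The hard instances are constructed, and their $\gamma$ is inverse-polynomial.

## A. Complete Proofs: Tractability

### A.1 Conventions

Put $\Lambda=2d/(\alpha\gamma)$. Write $a\lesssim b$ or $a=O(b)$ for $|a|\le\Lambda^Cb$, and $a\asymp b$ for bounds in both directions. A parameter is *small* if it is at most $\Lambda^{-C}$ for a sufficiently large absolute $C$. Implied constants never depend on the small parameter under discussion.

A *form* in $z$ is a homogeneous polynomial. Pointwise estimates refer to $\|z\|=1$. Functions on $\mathbb C^2\setminus\{0\}$ that are homogeneous of degree $j$ are the sections of $\mathcal O(j)$ on the Riemann sphere $\mathbb P^1$. The holomorphic ones are the forms of degree $j$.

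We use one standard fact.

**Fact ($\bar\partial$).** For $j\in\{-1,0,1\}$, every smooth $\mathcal O(j)$-valued $(0,1)$-form $\omega$ equals $\bar\partial u$ for a smooth section $u$, depending linearly on $\omega$, with $\sup|u|\le C\sup|\omega|$. For $j=-1$ the solution is unique.

In an affine chart, the solution is the Cauchy–Green integral
$$u(\tau)=\frac1\pi\int\frac{\omega(\sigma)}{\tau-\sigma}\Big(\frac{1+\tau\bar\sigma}{1+|\sigma|^2}\Big)^{j+1}d^2\sigma.$$
In spherical norms, its kernel is bounded by a constant over the chordal distance, which is integrable.

### A.2 Proof of Lemma 4.2

*Exact statement.* We first show that the left side of (2) cannot vanish.

Regularity forbids a nonzero real map $X:V\to V^\perp$ for which $B(z)X$ is skew for all $z$. Indeed, the graph of $\tau X$ would have gap of order $\tau^2$ and distance of order $\tau$. Taking $X$ of rank one shows that the two coefficients of $B$ have no common kernel vector.

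Suppose $B(z)y=0$ and $y^\top N(z)y=0$ with $y\ne0$.

First let $z$ be real up to a scalar, and let $z'$ be an independent real vector.

- If $y$ is real up to a scalar, take it real and put $u=B(z')y\ne0$. Choose $v\in V$ with $2u^\top v=-y^\top N(z')y$. Then $(V\cap u^\perp)+\mathbb R(y+v)$ is a second isotropic $k$-space.
- Otherwise $y_1=\mathrm{Re}\,y$ and $y_2=\mathrm{Im}\,y$ are independent. With $u_i=B(z')y_i$, the map $X=y_1u_2^\top-y_2u_1^\top$ is forbidden.

Now let $z,\bar z$ be independent. Then $y,\bar y$ are independent and $u=B(\bar z)y\neq0$.

- If $u,\bar u$ are independent, choose $v\in V\otimes\mathbb C$ with $2u^\top v=-y^\top N(\bar z)y$ and $\bar u^\top v=-y^\top N(z)\bar y$. The real and imaginary parts of $y+v$, together with $V\cap\{u,\bar u\}^\perp$, span a second isotropic $k$-space.
- Otherwise rescale so that $u$ is real. For $y'$ in the real plane spanned by $y,\bar y$, the two quadratic forms at $\tau u+y'$ equal $\tau l_i(y')+n_i(y')$, for $i=0,1$. Here $l_0,l_1$ are independent linear forms. The binary cubic $l_0n_1-l_1n_0$ has a nonzero real root $y'$, and then some $\tau$ makes both quadratic forms vanish. Adjoin $\tau u+y'$ to $V\cap u^\perp$.

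Each case contradicts regularity.

*Quantitative statement.* Given $y$, let $T$ be the span of its real and imaginary parts. Choose a nonzero $V_1\subseteq V$ of dimension at most four containing the images of $T$ under both coefficients of $B$. The restricted pencil on $V_1\oplus T$ is $\gamma$-regular at $V_1$, because adjoining $V\cap V_1^\perp$ to a candidate changes neither its gap nor its distance. It therefore suffices to treat dimensions at most six.

In fixed dimensions, the $\gamma$-regular pencils of norm at most $1$ form a compact set. The minimum of the left side of (2) over this set is a positive, nondecreasing, semialgebraic function of $\gamma$. Such a function is bounded below near zero by a power of $\gamma$ (Bochnak et al., 1998, §2.6). This proves (2).

*Dimensions.* Put $p=d-k$. Every complex plane contains a unit $y$ with $y^\top N(z)y=0$. Hence (2) gives
$$\sigma_{p-1}(B(z))\gtrsim1\tag{3}$$
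when $p\geq2$, and so $k\ge p-1$. If $k=p-1$, then $B(z)$ is onto and $N(z)$ is nonzero on its kernel line. Thus $A(z)$ is invertible for every $z\neq0$. This is impossible, since a binary form of positive degree has a root. ∎

### A.3 Balancing the Pencil

The case $p=0$ is trivial, so assume $p\ge1$ and let $r=k-p$. Border the pencil to
$$\begin{pmatrix}A(z)&G(z)\\G(z)^\top&H(z)\end{pmatrix}.$$
The coefficients of $G$ are $d\times r$ standard Gaussian matrices. Those of $H$ are symmetric with independent standard Gaussian upper entries. The subspace $V$ remains isotropic and now has half the ambient dimension.

**Lemma A.1.** With probability $0.98$, the bordered pencil has norm $\lesssim1$, and its blocks satisfy $\|\tilde By\|+|y^\top\tilde Ny|\gtrsim1$ for all unit $z,y$.

*Proof.* Assume $r\ge1$. Throughout, intersect events with the event that the random coefficients have norm $\lesssim1$. We have $\tilde B=[B,\ P_VG]$.

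Put $h=|\mathrm{Im}\,\bar z_0z_1|$. Up to a phase, a column of $P_VG(z)$ is distributed as $ag+ia'g'$. Here $g,g'$ are independent real standard Gaussians, $a^2+a'^2=1$, and $a\ge a'\ge h$. Project this column onto a complex $j$-space, with $j\in\{1,2\}$. Its real covariance has $j$ eigenvalues at least $1/2$, and all its eigenvalues are at least $h^2$. The projection therefore has norm at most $\delta$ with probability at most
$$C\delta^j\min(1,\delta/h)\le C\delta^{j+1/2}h^{-1/2}.\tag{4}$$

We also use the following observation. Suppose a nonnegative random function on $\mathbb P^1$ has Lipschitz constant $\lesssim1$, and at each $z$ it is at most $2\delta$ with probability $\lesssim\delta^{5/2}h^{-1/2}$. Then its minimum is at most $\delta$ with probability $\lesssim\delta^{1/2}$. This follows from Markov's inequality: such a minimum forces a sublevel set of area $\gtrsim\delta^2$, and $h^{-1/2}$ is integrable.

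Apply this first to $\sigma_{k-1}(\tilde B)$. Restrict $\tilde B$ to the top $p-1$ right singular vectors of $B$ and the $r$ new coordinates. If $\sigma_{k-1}(\tilde B)\le2\delta$, this $k\times(k-1)$ matrix has a unit vector with image of norm at most $2\delta$. By (3), some new coordinate of that vector is $\gtrsim1$. A Gaussian column is therefore within $O(\delta)$ of the span of the other $k-2$ columns. Now (4) with $j=2$ gives $\sigma_{k-1}(\tilde B)\gtrsim1$ everywhere, with probability at least $0.995$.

On that event, suppose a unit $y$ has $\|\tilde By\|+|y^\top\tilde Ny|\le2\delta$ at $z$. By (2), some new coordinate of $y$ is $\gtrsim1$. This has two consequences.

- A Gaussian column lies within $O(\delta)$ of the span of the other $k-1$ columns. This has probability $\lesssim\delta^{3/2}h^{-1/2}$.
- Up to a phase, $y$ is within $O(\delta)$ of the least singular vector $y_0$ of $\tilde B$. Thus $|y_0^\top\tilde Ny_0|\lesssim\delta$. Given $G$, which determines $y_0$, this has probability $\lesssim\delta$ over $H$.

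Apply the observation once more, with a small $\delta$. ∎

### A.4 Pointwise Estimates

Consider a pencil of size $2k$ and norm $\lesssim1$, with an isotropic $k$-space and blocks as in (1). Call it *cyclic* if $\sigma_{2k-1}(A(z))\gtrsim1$ everywhere. Define
$$q=\det B,\qquad w=\|\mathrm{adj}\,A\|_F^{1/2},\qquad\beta=\sigma_k(B).$$
Let $x_0,y_0$ be least right singular vectors of $B^\top,B$, taken from one singular value decomposition, and put $\nu=y_0^\top Ny_0$. Where $q\ne0$,
$$\det A=(-1)^kq^2,\qquad A^{-1}=\begin{pmatrix}-B^{-\top}NB^{-1}&B^{-\top}\\B^{-1}&0\end{pmatrix}.\tag{5}$$

**Lemma A.2.** The pencil of Lemma A.1 is cyclic. Every cyclic pencil satisfies the following.

(a) We have $\sigma_{k-1}(B)\gtrsim1$, $\ \beta+|\nu|\gtrsim1$, $\ w\asymp\|\mathrm{adj}\,B\|$ and $|q|\asymp\beta w$. Moreover, $\mathrm{adj}(B^\top)/\|\mathrm{adj}\,B\|$ is within $O(\beta)$ of a unit multiple of $x_0y_0^\top$.

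(b) On a ball of radius $\gtrsim1$ around the matrix $A(z)$, minors of order at least $2k-2$ and their first two derivatives are $\lesssim w^2$, and $\log w$ has Lipschitz constant $\lesssim1$. Near $B(z)$, minors of order at least $k-1$ and their first two derivatives are $\lesssim w$.

(c) A form $f$ of degree at most $2k$ satisfies $|\nabla f|\lesssim w\sup(|f|/w)$. In particular, on a net of small mesh, $\max|f|/w\ge\frac12\sup|f|/w$.

*Proof.* The conclusion of Lemma A.1 gives $\sigma_{k-1}(B)\gtrsim1$, as in (3). So does cyclicity, since $A(x,0)=(0,B^\top x)$.

Diagonalize $B$, scale its first $k-1$ singular values to $1$, and use them to clear all entries of $N$ except the last. This is a congruence whose norm and inverse norm are $\lesssim1$. It transforms $A(z)$ into
$$\begin{pmatrix}0&I\\I&0\end{pmatrix}\oplus\begin{pmatrix}0&\beta\\\beta&\nu\end{pmatrix}.$$
Thus cyclicity is equivalent to $\beta+|\nu|\gtrsim1$, and it implies $\sigma_{2k}(A)\asymp\beta^2$. The identity $\|\mathrm{adj}\,M\|=|\det M|/\sigma_{\min}(M)$ gives $w\asymp\|\mathrm{adj}\,B\|$, with $\beta=0$ following by continuity. The rest of (a) follows from the singular value decomposition.

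On a small ball, the top $2k-1$ singular values of $A$ change by factors within $1\pm1/(4k)$. A minor is bounded by the corresponding product of top singular values. Cauchy's estimates then give (b), and the same argument applies to $B$. Part (c) follows from Cauchy's estimate on a ball where $w$ varies by a factor of at most two. ∎

### A.5 A Stable Membership Test

**Lemma A.3.** Let $A$ be cyclic with isotropic $k$-space $W$. Let $\theta$ be small, and let $b$ be real with $\|b\|\le1$. Consider two conditions.

- **(T1)** Some vector of forms $\xi$ of degree $k-1$ satisfies $\|\xi\|\lesssim w$ and $\|A\xi-qb\|\lesssim\theta^3w$ everywhere.
- **(T2)** At each $z$, some $x$ satisfies $\|x\|\lesssim\theta^{-1/2}$ and $\|A(z)x-b\|\lesssim\theta^{1/2}$.

If $b\perp W$, both conditions hold, with zero residual in (T1). Conversely, if both hold, then $\|P_Wb\|\lesssim\theta^{1/2}$.

*Proof.* Subscripts $1$ and $2$ denote components in $W$ and $W^\perp$.

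*Completeness.* Let $b_1=0$. For (T1), take $\xi_b=(\mathrm{adj}(B^\top)b_2,\,0)$.

For (T2), if $\beta\ge\theta^{1/2}$, take $x=A^{-1}b$. Otherwise $|\nu|\gtrsim1$, and we set $x_2=(y_0^\top b_2/\nu)y_0$. Then $y_0^\top(b_2-Nx_2)=0$, so $B^\top x_1=b_2-Nx_2$ has a solution of norm $\lesssim1$. The remaining residual is $\|Bx_2\|\lesssim\theta^{1/2}$.

*Soundness.* At each $z$, consider the overdetermined system
$$By=b_1,\qquad\mathrm{adj}(B^\top)(Ny-b_2)+\xi_1=0.\tag{6}$$
Write it as $My=c$, where $M$ and $c$ are holomorphic. Let $D$ weight the squared residuals of the two equations by $1$ and $\|\mathrm{adj}\,B\|_F^{-2}$.

The least singular value of $D^{1/2}M$ is $\gtrsim1$. Indeed, if a unit $y$ has small $\|By\|$, then $\beta$ is small and $y$ is close to a multiple of $y_0$. By Lemma A.2(a), the second weighted block then has size $\asymp|\nu|\gtrsim1$.

We claim that (6) has weighted residual $\lesssim\theta^{1/2}$ at every $z$.

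- Suppose $\beta\ge\theta$, and take $y=(A^{-1}b)_2$. The first equation is exact. The second has residual $(A^{-1}(A\xi-qb))_1$, which is $\lesssim\theta w$ by (5).
- Suppose $\beta<\theta$. Then $\|A(x_0,0)\|\le\theta$, so (T2) gives $|x_0^\top b_1|\lesssim\theta^{1/2}$. Hence some $y$ of norm $\lesssim1$ solves the first equation up to $O(\theta^{1/2})$. Also $\|A\xi\|\lesssim\theta w$, so cyclicity places $\xi/w$ within $O(\theta)$ of a multiple of $(x_0,0)$. The second weighted residual is therefore within $O(\theta)$ of a multiple of $x_0$ of size $\lesssim1$. Cancel that multiple by adding to $y$ a multiple of $y_0$ of size $\lesssim1$. This changes the first residual by $O(\theta)$.

Let $y(z)$ be the weighted least-squares solution. It is smooth and homogeneous of degree $-1$. Differentiating the normal equations gives
$$M^*DM\,\bar\partial y=-\bar\partial(M^*D)\,(My-c).$$
By Lemma A.2(b), $\|\bar\partial y\|\lesssim\theta^{1/2}$. The case $j=-1$ of the Fact now gives $\|y\|\lesssim\theta^{1/2}$. The first equation of (6) yields $\|b_1\|\lesssim\theta^{1/2}$. ∎

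### A.6 Prescribing the Determinant

**Lemma A.4.** Let $A$ be cyclic and $\delta$ small. Let $q'\ne0$ be a real form of degree $k$ with $|q'^2-q^2|\le\delta w^2$ everywhere. Then some pencil $A'$ with $\|A'-A\|\lesssim\delta$ has determinant $(-1)^kq'^2$ and a real isotropic $k$-space.

*Proof.* Give real forms of degree $2k$ the norm $\|f\|=\sup|f|/w^2$. We construct a right inverse, of norm $\lesssim1$, for the derivative $E\mapsto\mathrm{tr}(\mathrm{adj}(A)E)$ of the determinant.

First fix $z$. If $\mathrm{tr}(\mathrm{adj}(A)F)=0$, we can write
$$F=XA+AY,\qquad\mathrm{tr}X+\mathrm{tr}Y=0,\qquad\|X\|+\|Y\|\lesssim\|F\|.\tag{7}$$
To see this, use singular bases, so that the equations read $F_{ij}=\sigma_jX_{ij}+\sigma_iY_{ij}$. Solve each one except the last diagonal equation by dividing by a singular value $\gtrsim1$. Then set $X_{2k,2k}=-\sum_{i<2k}F_{ii}/\sigma_i$ and $Y_{2k,2k}=0$. The last equation is exactly the hypothesis on $F$.

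Conversely, every $F$ of the form (7) satisfies that hypothesis. So the map in (7) has constant rank, and its minimum-norm solution depends smoothly on $z$.

Given $f$, put
$$E_0=f\,\mathrm{adj}(A)^*/\|\mathrm{adj}\,A\|_F^2.$$
This is a smooth section of degree one with $\mathrm{tr}(\mathrm{adj}(A)E_0)=f$. Both $E_0$ and $\bar\partial E_0$ are $\lesssim\|f\|$. Since $\mathrm{tr}(\mathrm{adj}(A)\bar\partial E_0)=0$, we may apply (7) to $\bar\partial E_0$. Solve $\bar\partial X_1=X$ and $\bar\partial Y_1=Y$ using the Fact with $j=0$. Linearity preserves the trace relation. Hence
$$E=E_0-X_1A-AY_1$$
is holomorphic of degree one, has norm $\lesssim\|f\|$, and satisfies $\mathrm{tr}(\mathrm{adj}(A)E)=f$. Symmetrizing and taking real parts of coefficients preserves this identity.

The second derivative of the determinant is $\lesssim1$ in these norms by Lemma A.2(b). The contraction mapping theorem therefore gives $A'$ with the required determinant. It still has rank at least $2k-1$ everywhere.

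After a real change of $z$, write $A'(z)=S(z_0I-z_1T)$ with $S$ invertible. The matrix $T$ is self-adjoint for the form $S$. Its eigenspaces are one-dimensional, and its characteristic polynomial is $g^2$ for a real $g$ of degree $k$. Thus the image of $g(T)$ has dimension $k$. It is isotropic for $S$ and $ST$, because $g(T)^2=0$. ∎

### A.7 Regularity Forces Connectivity

From now on, $A$ is the bordered pencil. Let $b_1,\dots,b_r\perp V$ be the added coordinate vectors, and define
$$\zeta=(q,\xi_{b_1},\dots,\xi_{b_r}),\qquad f=\|\zeta\|/w.$$
The function $f$ is defined on $\mathbb P^1$, is invariant under conjugation, and has size and Lipschitz constant $\lesssim1$.

**Lemma A.5.** For small $t$, all points with $|q|/w\ge\Lambda^Ct^{1/12}$ lie in a single connected component of $\{f>t^2\}$ or in its conjugate.

*Proof.* Let $\mathcal C$ be the component containing one such point, if there is one. Let $\chi$ equal $1$ on $\mathcal C\cup\bar{\mathcal C}$ and $-1$ elsewhere. Smooth $\chi$ with a rotation-invariant bump of radius $t$, obtaining a conjugation-invariant function $s$ with values in $[-1,1]$.

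*Step 1: the sign change is nearly holomorphic.* We show that
$$f\cdot(|\nabla s|+1-s^2)\lesssim t^{1/2}.\tag{8}$$
If $f>t^2$ throughout the ball of radius $2t$ about $z$, then $s$ is constantly $1$ or $-1$ near $z$.

Otherwise choose $z'$ in that ball with $f(z')\le t^2$. Then $f(z)\lesssim t$. In an affine coordinate $\tau$ centered at $z'$, there is a vector $g$ with
$$\zeta/w(z')=g\tau+O(t^2)\qquad\text{for }|\tau|\le Ct.$$
If $\|g\|\le t^{1/2}$, then $f(z)\lesssim t^{3/2}$ and $|\nabla s|\lesssim1/t$. If $\|g\|>t^{1/2}$, then $f>t^2$ on an annulus $\Lambda^Ct^{3/2}\le|\tau|\le Ct$. The function $\chi$ is constant on this annulus. The inner disk has area $\lesssim t^3$ and the bump has gradient $\lesssim t^{-3}$, so $|\nabla s(z)|\les1$. Both cases give (8).

*Step 2: correction to polynomials.* For each coordinate of $\zeta$, write
$$\zeta\,\bar\partial s=\sum_{i,j}(\mathrm{adj}\,B)_{ij}\,\omega_{ij},\qquad\omega_{ij}=\frac{\overline{(\mathrm{adj}\,B)_{ij}}}{\|\mathrm{adj}\,B\|_F^2}\,\zeta\,\bar\partial s.$$
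The $\omega_{ij}$ have degree $0$ or $1$ and size $\lesssim t^{1/2}$. Solve $\bar\partial u_{ij}=\omega_{ij}$, and subtract $\sum(\mathrm{adj}\,B)_{ij}u_{ij}$ from $s\zeta$. This gives a vector of forms
$$\zeta'=(q',\xi_1',\dots,\xi_r')=s\zeta+O(t^{1/2}w).$$
By conjugation invariance, we may take real parts of its coefficients. An arbitrarily small further change ensures $q'\neq0$.

*Step 3: a competing subspace.* By (8), $|q'^2-q^2|\lesssim t^{1/2}w^2$. Lemma A.4 gives a cyclic pencil $A'=A+O(t^{1/2})$ with an isotropic $k$-space $W$. Its weight is comparable to $w$. By (5), its cross block has determinant $q'$ after a choice of orientation.

Apply Lemma A.3 to $A'$ and each $b_i$, with $\theta=t^{1/6}$. Condition (T1) holds with $\xi'_i$, because $A\xi_{b_i}=qb_i$. Condition (T2) holds for $A$ because $b_i\perp V$, and it survives the perturbation. Hence $\|P_Wb_i\|\lesssim t^{1/12}$ for every $i$.

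The projection of $W$ onto the original $\mathbb R^d$ is therefore a nearby $k$-space whose original gap is $\lesssim t^{1/12}$. Regularity gives $\|P_W-P_V\|\lesssim t^{1/12}$.

Compare the two cross blocks in nearby orthonormal bases. Lemma A.2(b) gives $q'=\pm q+O(t^{1/12}w)$, with one global sign. Consequently $|(s\mp1)q|\lesssim t^{1/12}w$. At every point in the statement, $s=\chi$. So $\chi$ takes the same value at all of them, and that value is $1$. ∎

### A.8 Proof of Theorem 5.2

Border the estimated pencil as in Section A.3, obtaining $\hat A$ and its weight $\hat w=(1+O(\varepsilon))w$. Take $\theta=\Lambda^{-C_0}$ for a large absolute $C_0$. Put $t=\theta^{48}$ and assume $\varepsilon\le t^{10}$. Choose a polynomial-size $t^3$-net $\mathcal N$ of the unit sphere in $\mathbb C^2$ that is closed under conjugation.

*Estimating $\zeta$ up to sign.* Every entry of $\zeta\zeta^\top$ is zero or a prescribed signed minor of $A$ of order at least $2k-2$. This is immediate for $q^2$ and $q\xi_{b_i}=q^2A^{-1}b_i$. For the other entries, (5) gives $b_j^\top A^{-1}b_i=0$, so
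$$(\xi_{b_i})_a(\xi_{b_j})_c=q^2\big[(e_a^\top A^{-1}b_i)(b_j^\top A^{-1}e_c)-(e_a^\top A^{-1}e_c)(b_j^\top A^{-1}b_i)\big].$$
Jacobi's complementary minor identity applies to the right side. The resulting polynomial identities extend to singular $B$.

By Lemma A.2(b), we can compute $\zeta\zeta^\top$ with error $O(\varepsilon w^2)$. Discard the net points at which every estimated diagonal entry has modulus at most $t^5\hat w^2$. At each remaining point, divide the column with the largest diagonal modulus by a square root of that diagonal entry. The result is $\hat\zeta=\pm\zeta+O(t^5w)$, and at these points $f\gtrsim t^{5/2}$.

*Aligning signs.* Join retained points at distance at most $3t^3$, and also join retained conjugate points. Along an edge, the vectors $\zeta/w$ differ by $O(t^3)$ or are conjugate. Their relative signs can therefore be determined correctly. Propagate signs through each component of this graph.

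Let $\hat q$ be the first coordinate of $\hat\zeta$, with $\hat q=0$ at discarded points. A connected open subset of $\mathbb P^1$ has a path-connected preimage in the unit sphere, and any path in $\{f>t^2\}$ is shadowed by retained net points. By Lemma A.5, all net points with $|q|/w\ge\Lambda^C\theta^4$ lie in one graph component. After one global change of sign,
$$|\hat q-q|\lesssim\theta^4w\quad\text{on }\mathcal N.$$

*Recovering $V$.* Fix $R=\Lambda^C$, larger than the completeness constants in Lemma A.3 and independent of $C_0$. Let $\mathcal K$ consist of the real $b$ with $\|b\|\le1$ for which there are a vector of real forms $\xi$ of degree $k-1$ and vectors $x_z$ such that, for all $z\in\mathcal N$,
$$\|\xi\|\le R\hat w,\quad\|\hat A\xi-\hat qb\|\le\theta^3\hat w,\quad\|x_z\|\le R\theta^{-1/2},\quad\|\hat Ax_z-b\|\le R\theta^{1/2}.$$
These are second-order cone constraints. By completeness, $\mathcal K$ contains the unit ball of $V^\perp$. By Lemma A.2(c), every $b\in\mathcal K$ satisfies (T1) and (T2) for $A$ on the whole sphere. Thus $\|P_Vb\|\lesssim\theta^{1/2}$ on $\mathcal K$.

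Let $b$ be the point of $\mathcal K$ nearest to a coordinate vector $e_j$. Since $\|e_j-b\|\le\|P_Ve_j\|$, Pythagoras gives
$$\|b-P_{V^\perp}e_j\|\lesssim\theta^{1/4}.$$
Doing this for every $j$ estimates $P_V$ within $O(\theta^{1/4})$. Delete the added coordinates, symmetrize, and take the top $k$ eigenvectors. For large $C_0$, the error is at most $\alpha$.

The weights lie between $\Lambda^{-Ck}$ and $\Lambda^{Ck}$. The cone programs are bounded and tolerate constant-factor slack in the four displayed constraints. Polynomially many bits of precision therefore suffice, and the ellipsoid method runs in polynomial time. ∎

### A.9 Proof of Theorem 5.1

Put $\varepsilon=\varepsilon_n$, and now let $\lesssim$ absorb powers of $2dm/\gamma$.

*Reduction to a pencil.* The matrix whose rows are the vectorized $A_e$ has rank at most two. Let $c_0,c_1$ be the top two left singular vectors of its estimate, and put $A^{(j)}=\sum_ec_{j,e}A_e$. Then
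$$A_e=c_{0,e}A^{(0)}+c_{1,e}A^{(1)}+\Delta_e,\qquad\|\Delta_e\|\lesssim\varepsilon,\qquad P_V\Delta_eP_V=0.$$

Let $L=[L_1,\dots,L_m]$. Let $F$ be spanned by the left singular vectors of its estimate with singular value above $\sqrt\varepsilon$. Then $\|P_FP_V\|+\|P_{F^\perp}L\|\lesssim\sqrt\varepsilon$. For the analysis, rotate the true instance by $O(\sqrt\varepsilon)$ so that $V\subseteq F^\perp$.

For $W\subseteq F^\perp$, the terms $\Delta_e$ and $L_e$ contribute at most $O(\sqrt\varepsilon)\|P_W-P_V\|$ to the gap, because they vanish on $V$. The restricted pencil is therefore $(\gamma/4)$-regular, and we know it within $O(\sqrt\varepsilon)$. After rescaling, Theorem 5.2 gives an initial estimate within $\gamma/C$ of $V$.

*Refinement.* Suppose the current estimate $W$ is within $\delta\le1/4$ of $V$. Then $V$ is the graph of a map $X_*:W\to W^\perp$ with $\|X_*\|\le2\delta$.

Pull the empirical contrasts back to $W$ by $u\mapsto u+Xu$, and discard the terms quadratic in $X$. Minimize the largest resulting operator norm over $\|X\|\le2\delta$. This is a semidefinite program, and its value at $X_*$ is at most $C(\varepsilon+\delta^2)$. The graph of a minimizer thus has true gap at most $C(\varepsilon+\delta^2)$. By regularity, its distance from $V$ is at most
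$$C(\varepsilon+\delta^2)/\gamma\le C\varepsilon/\gamma+\delta/2.$$
Logarithmically many iterations finish the proof. ∎

## B. Complete Proofs: Hardness

### B.1 Proof of Lemma 3.3

Here $\lesssim$ and $O(\cdot)$ absorb powers of $K$ whose exponents do not depend on the choice of $\mu$. First omit the padding. Let $W$ have dimension $K+1$ and gap $\varepsilon$ for the forms $Q_j$. If $\varepsilon>\mu^2$, then $\varepsilon\ge\mu^2\|P_W-P_V\|$. We may therefore assume $\varepsilon\le\mu^2$.

*Step 1: locating $W$.* The bound on $Q_1$ makes $W$ a graph $v=Uu$, $t=Zu$, with $\|U\|+\|Z\|\lesssim1$. Let $U_0,Z_0$ be the columns indexed by $u_0$, and let $U',Z'$ contain the remaining columns. Put $D=\mathrm{diag}(1,\dots,K)$.

Suppose $\sum i(u_i^2-v_i^2)$ has norm $\lesssim\eta$ on $W$, where $\eta\ge\varepsilon$ is small. Initially we may take $\eta=\mu$. Then
$$U'^\top U'+Z'^\top Z'=I+O(\varepsilon),\qquad U'^\top DU'=D+O(\eta),\qquad\|U_0\|^2\lesssim\eta.$$
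Using $\|U'\|^2\le1+O(\varepsilon)$, we obtain
$$\|DU'-U'D\|_F^2\le2\,\mathrm{tr}D^2-2\,\mathrm{tr}(U'^\top DU'D)+O(\varepsilon)\lesssim\eta.$$
Thus the off-diagonal entries of $U'$ are $O(\sqrt\eta)$. Its diagonal entries have square $1+O(\eta)$, and consequently $\|Z'\|\lesssim\sqrt\eta$.

The coefficient of $u_0u_i$ in $Q_3$ now gives $\ell_i(Z_0)=U'_{ii}+O(\sqrt\eta)$. Rounding $Z_0$ gives a sign vector at which every integer-valued $\ell_i$ equals $\pm1$. By uniqueness, this vector is $x$.

Let $P,R$ be the deviations of $U,Z$ from their values for $V$, and put $\delta=\|P\|+\|R\|$. We have shown $\delta^2\lesssim\eta$. Each $g_j$ vanishes on $V$, so we can repeat the argument with $\eta=\varepsilon+\mu\delta$. This gives $\delta\lesssim\mu$.

*Step 2: a linear bound.* On $W$, for $i\ge1$,
$$u_i^2-v_i^2=-2s_iu_i(Pu)_i-(Pu)_i^2,$$
$$Nu_0^2-\|t\|^2=-2u_0x^\top Ru-\|Ru\|^2,\qquad g_i=u_0(Pu)_i-u_ia_i^\top Ru.$$
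Keep $\eta=\varepsilon+\mu\delta$. The coefficients of $u_i^2$ and $u_0u_i$ in $Q_2$ bound $P_{ii}$ and $P_{i0}$ by $O(\eta)$. For distinct $i,j\ge1$, the coefficients of $u_iu_j$ in $Q_1,Q_2$ give two independent equations for $P_{ij},P_{ji}$. Hence $\|P\|\lesssim\eta$.

It follows from $Q_3$ that the quadratic form $(\sum_iu_ia_i)^\top Ru$ has norm $\lesssim\eta$. The $a_i$ include all coordinate vectors. By polarization, $\|Ru\|\lesssim\eta\|u\|$ whenever $\sum_iu_ia_i=0$. So the column $R_0$ is $O(\eta)$, and columns $R_i$ in the same triple differ by $O(\eta)$.

Take $i,j$ in different triples, with $i\not\equiv2\pmod3$. In the coefficient of $u_iu_j$ in $Q_3-(i+j)Q_2+ijQ_1$, all terms linear in $P$ cancel. What remains is
$$-a_i^\top R_j-a_j^\top R_i-2ijR_i^\top R_j+\mathbf 1_{\{j\equiv2\}}\,\mu(i+j)\,a_j^\top R_i=O(\varepsilon+\eta^2).\tag{9}$$

Combine these equations with weights $(-1,1)$ on the two outer indices of the triple of $i$, and weights $(1,-2,1)$ on the triple of $j$. The first two terms cancel exactly. The third leaves $O(\delta\eta)$. The fourth leaves $-4\mu a_j^\top R_i+O(\mu\eta)$. Therefore
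$$\mu|a_j^\top R_i|\lesssim\varepsilon+\mu^2\delta.$$
Each coordinate vector occurs as $a_j$ in at least two triples, so this bounds all of $R$. We conclude that $\delta\lesssim\varepsilon/\mu+\mu\delta$. For small $\mu$, this gives $\|P_W-P_V\|\lesssim\varepsilon/\mu$.

*Step 3: padding.* Let $V_0$ be the unpadded subspace, with inverse-polynomial regularity $\gamma_0$. A padded candidate $W$ of gap $\varepsilon$ contains a subspace of the original coordinates of dimension $\dim V_0$. That subspace is within $\varepsilon/\gamma_0$ of $V_0$.

Let $y$ be the $V^\perp$-component of a unit vector in $W$. It follows that $\|B_jy\|\lesssim\varepsilon/\gamma_0$, where $B_j$ is the cross block of $Q_j$. On the other hand, tilting one vector of $V_0$ infinitesimally toward $y$ shows that $\max_j\|B_jy\|\ge\gamma_0\|y\|/2$. Hence $\|P_W-P_V\|\lesssim\varepsilon/\gamma_0^2$. Normalizing the forms costs one more polynomial factor. ∎

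### B.2 Proof of Theorem 3.4

On each bulk pair $(u_i,v_i)$, the projector $P_V$ equals $\frac12\begin{pmatrix}1&x_*\\x_*&1\end{pmatrix}$. Let $T$ be the sum of the $(u_i,v_i)$ entries of $P_{\hat V}$ over bulk indices, so that $|T|\le k/2$. There are at most $CN$ other coordinates. Therefore
$$\mathrm{dist}(\hat V,V)^2=2k-2\,\mathrm{tr}(P_{\hat V}P_V)\ge k-2x_*T-CN.$$
Under (a), guess $x_*=1$ with probability $1/2+T/k$. Since $k\ge N^2$, the guess is correct with probability at least $1/2+c/2-o(1)$.

For (b), the regression vector is $(e_{u_i}+x_*e_{v_i})/8$. An estimate with error below $1/8$ reveals $x_*$.

In either case, repetition recovers any designated wire with high probability. Hence we can find the satisfying input of every circuit that has exactly one. By Valiant and Vazirani (1986), a randomized polynomial-time algorithm for this task implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

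For the samplable statement, let $F$ be an injective one-way function and draw uniform strings $a,r$. Use a circuit that accepts exactly the preimage of $F(a)$ and whose designated wire computes the inner product of its input with $r$ modulo two. The instance can be sampled from $(F(a),r)$ alone. Either estimator would then predict $\langle a,r\rangle$ with constant advantage. Goldreich and Levin (1989) show that any non-negligible advantage yields an inverter for $F$, a contradiction. ∎

## References

- Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Arnold, V. I. On matrices depending on parameters. *Russian Math. Surveys*, 1971.
- Bei, X., Chen, S., Guan, J., Qiao, Y., and Sun, X. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. arXiv:1904.03950, 2019.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
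- von Bünau, P., Meinecke, F., Király, F., and Müller, K.-R. Finding stationary subspaces in multivariate time series. *Phys. Rev. Lett.*, 2009.
- Chen, Y., Rosenfeld, E., Sellke, M., Ma, T., and Risteski, A. Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS*, 2022.
- Edelman, A. and Ma, Y. Staircase failures explained by orthogonal versal forms. *SIAM J. Matrix Anal. Appl.*, 2000.
- Franks, C., Soma, T., and Goemans, M. Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311, 2022.
- Goldreich, O. and Levin, L. A hard-core predicate for all one-way functions. *STOC*, 1989.
- Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
- Hörmander, L. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.*, 1967.
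- Kipnis, A. and Shamir, A. Cryptanalysis of the Oil and Vinegar signature scheme. *CRYPTO*, 1998.
- Larsen, P. and Király, F. Fano schemes of generic intersections and machine learning. *Int. J. Algebra Comput.*, 2014.
- Thompson, R. C. Pencils of complex and real symmetric and skew matrices. *Linear Algebra Appl.*, 1991.
- Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, H., Balasubramaniam, G., Si, H., Li, B., and Zhao, H. Invariant-feature subspace recovery: A new class of provable domain generalization algorithms. arXiv:2311.00966, 2023.
- Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X., and Zhang, R. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.
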